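# Recovery-Free Over-parameterized Federated Learning for Multiple Access Channels at a Condition-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL) over a multiple access channel (MAC), the server observes only the sum of the clients' transmissions. The COFL-MAC scheme trains a wide two-layer ReLU network over such a channel by compressing the update of each neuron with one common Gaussian sensing matrix. Its convergence theorem assumes that the updates are sparse and accurately recovered. It needs width of order $D^4/\lambda^4$, where $D$ is the number of samples and $\lambda$ is the least eigenvalue of the neural tangent kernel (NTK), and its rate deteriorates polynomially in $D$ and $1/\lambda$. We keep the clients, the encoder and the channel, and change only the server's initialization and decoder. The neurons are initialized on random circles, and the server adds up the measurements along each circle. With $O(\log D)$ sensing rows and no sparsity or recovery assumption, the training loss then falls by a factor of four in every round. Width $\widetilde O(D^2/\lambda^4)$ suffices at the standard initialization scale, and width $\widetilde O(D/\lambda)$ at a larger scale. These widths hold when no two inputs are nearly antipodal, and for all data with $\lambda>0$ if the neurons have biases. At the larger scale the server uses $\widetilde O(D)$ numbers per round, which is optimal up to logarithms.

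## 1 Introduction

FL fits one model to data held by $C$ clients. In each round, every client takes $K$ gradient steps from the current model, and a server combines the resulting increments (McMahan et al., 2017). The uplink cost is the number of rounds times the length of a message. For over-parameterized neural networks (ONNs) both factors are large, because the loss is ill-conditioned and the parameters are many.

### 1.1 Over-parameterized FL and the NTK

NTK theory (Jacot et al., 2018) shows that gradient descent on a wide two-layer ReLU network converges exponentially (Du et al., 2019). Song & Yang (2019) reduced the required width to order $D^4/\lambda^4$, and Huang et al. (2021) extended this to federated averaging. In these results, the number of iterations is polynomial in $D$ and $1/\lambda$.

Second-order methods remove this dependence (Zhang et al., 2019; van den Brand et al., 2021). They use the Jacobians of individual samples, whereas a MAC delivers one aggregated update.

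### 1.2 Over-parameterized FL over a MAC

Our starting point is *Compressed Over-parameterized Federated Learning for Multiple Access Channels*, cited below as COFL. There, each client multiplies the increment of each neuron by a fixed matrix $\mathbf A\in\mathbb R^{n_r\times N}$, and the server applies sparse signal recovery (SSR) to the sum.

Theorem 1 of COFL states that, at width of order $\lambda^{-4}D^4\log(D/\delta)$,

$$\|\mathbf y(t)-\mathbf y\|^2\le\Big(1-\gamma\frac{\eta_g\eta\lambda K}{C}\Big)^t\|\mathbf y(0)-\mathbf y\|^2. \tag{1}$$

Here $\gamma$ is a constant, and $\eta,\eta_g$ are the local and global step sizes. The proof takes $\eta_g\eta K\le\lambda/(1000\kappa D^2)$, where $\kappa$ is the condition number of the kernel. Thus (1) certifies a constant-factor decrease after order $C\kappa D^2/\lambda^2$ rounds.

The theorem also rests on Assumptions 3 and 4 of COFL, which say that the increments are sparse and that SSR has relative error below one. Lazy training does not imply these assumptions. For example, with one dense input, every nonzero increment is a multiple of that input, however small the increment is.

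### 1.3 Contributions

We analyze a server that never reconstructs the increments.

- We prove a constant contraction per round, independent of $D$, $\lambda$, $\kappa$, $C$, $K$ and the partition of the data. No sparsity or recovery assumption is used (Theorem 1 and Corollary 1).
- We reduce the width from quartic to quadratic in $D$, and to nearly linear if the initialization is scaled up.
- With the independent initialization of COFL, we obtain the rate and width of (1), up to logarithms, without its Assumptions 3 and 4 (Theorem 2).
- We show that any server needs $D$ measurements, and that antipodal inputs can defeat any server when $n_r<N$ (Propositions 1 and 2).

The table compares the guarantees for bounded labels and inputs covered by Lemma 2. Logarithms in the widths are omitted.

| Method | Information used per round | Width | Rounds to halve the loss |
|---|---|---|---|
| COFL | compressed update, recovery assumed | $D^4/\lambda^4$ | $O(C\kappa D^2/\lambda^2)$ |
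| Munteanu et al. (2022), coupled initialization at large scale | full gradient | $D^2/\lambda^2$ | $O(D^2/\lambda^2)$ |
| van den Brand et al. (2021) | per-sample Jacobians | at least $D^4/\lambda^4$ | $O(1)$ |
| Corollary 1, standard scale | $O(\log D)$ numbers per neuron | $D^2/\lambda^4$ | $1$ |
| Corollary 1, large scale | $\widetilde O(D)$ numbers in total | $D/\lambda$ | $1$ |

Section 2 describes the scheme and Section 3 analyzes it. Section 4 discusses its limits and related work, and Section 5 concludes. The lemmas are proved in the appendix.

**Notation**: The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The entrywise product is $\circ$, and $\mathbf 1\{\cdot\}$ is an indicator. The symbols $c,c_0,c_1,c_2$ denote positive absolute constants, except when $c$ indexes a client. The notation $\widetilde O$ hides logarithmic factors.

## 2 Deploying ONNs over a MAC without Recovery

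### 2.1 The FL-NTK Setting

There are $D\ge2$ samples $(\mathbf x_i,y_i)\in\mathbb R^N\times\mathbb R$, partitioned arbitrarily into sets $\mathcal S_1,\dots,\mathcal S_C$. The network is

$$f(\mathbf U,\mathbf x)=\frac1{\sqrt M}\sum_{m=1}^M b_m\max(0,\mathbf u_m^T\mathbf x),$$

with fixed signs $b_m\in\{-1,1\}$. Let $\mathbf y(t)$ be the vector of predictions in round $t$, and let $\mathbf r(t)=\mathbf y(t)-\mathbf y$.

Client $c$ starts from $\mathbf w^0_{c,m}=\mathbf u_m(t)$ and runs gradient descent on its squared loss:

$$\mathbf w^{k+1}_{c,m}=\mathbf w^k_{c,m}-\frac{\eta b_m}{\sqrt M}\sum_{i\in\mathcal S_c}r_i^k\,\mathbf x_i\,\mathbf 1\{\mathbf x_i^T\mathbf w^k_{c,m}>0\},\qquad 0\le k<K. \tag{2}$$

Here $r_i^k$ is the residual of sample $i$ under its own client's $k$-th iterate, and $\mathbf r^k=(r_i^k)_{i\le D}$. As in COFL, the channel provides

$$\Delta\widetilde{\mathbf u}_m=\mathbf A\,\Delta\mathbf u_m,\qquad \Delta\mathbf u_m=\frac1C\sum_{c=1}^C(\mathbf w^K_{c,m}-\mathbf w^0_{c,m}). \tag{3}$$

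**Assumption 1.** *The inputs are unit vectors, and $1-(\mathbf x_i^T\mathbf x_{i'})^2\ge\omega^2$ for all $i\ne i'$ and some $\omega\in(0,1]$. The number $Y$ satisfies $Y\ge\max(\|\mathbf y\|,\sqrt D)$.*

The first lemma bounds the effect of local training.

**Lemma 1.** *If $\eta KD\le1/2$, then for all $k\le K$ and all $c,m$,*

$$\|\mathbf r^k-\mathbf r(t)\|\le2\eta KD\|\mathbf r(t)\|,\qquad \|\mathbf w^k_{c,m}-\mathbf u_m(t)\|\le2\eta K\sqrt{D/M}\,\|\mathbf r(t)\|.$$

Assumption 1 quantifies the usual condition that no two inputs are parallel (Du et al., 2019). To compare it with (1), let $\lambda$ be the least eigenvalue of the infinite-width NTK matrix. Its entries are $(\pi-\vartheta_{ii'})\cos\vartheta_{ii'}/(2\pi)$, where $\vartheta_{ii'}$ is the angle between the two inputs. COFL uses the empirical kernel, whose least eigenvalue is within a constant factor of $\lambda$ with high probability at its width.

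**Lemma 2.** *Suppose the inputs are unit vectors and $\lambda>0$. If all $\mathbf x_i^T\mathbf x_{i'}\ge-\sqrt3/2$, one may take $\omega=\lambda$. Without this restriction, one may take $\omega=\lambda/3$ after adding a bias, that is, after replacing $\mathbf x_i$ by $(\mathbf x_i,1)/\sqrt2$.*

The first case includes all images with nonnegative pixels.

### 2.2 Proposed Communication Framework

We ask only that the sensing matrix roughly preserve the length of each input.

**Assumption 2.** *There are $\chi\in[0,1)$ and $B\ge1$ such that $\big|\|\mathbf A\mathbf x_i\|^2-1\big|\le\chi$ and $\sqrt{n_r}\,\|\mathbf A\mathbf x_i\|_\infty\le B$ for every $i$.*

Let $P\ge3$ be odd, let $Q$ be a multiple of $n_r$, and let $M=2PQ$. We index the neurons by pairs $(q,j)$, with $1\le q\le Q$ and $0\le j<2P$. The neurons with a common $q$ form a *ring*. For independent $\mathbf g_q,\mathbf g_q'\sim\mathcal N(0,\mathbf I_N)$ and a scale $\sigma>0$, set

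$$\mathbf u_{q,j}(0)=\sigma\Big(\cos\frac{\pi j}P\,\mathbf g_q+\sin\frac{\pi j}P\,\mathbf g_q'\Big),\qquad b_{q,j}=(-1)^j. \tag{4}$$

When $\sigma=1$, each neuron still has the standard Gaussian law.

Assign the rows of $\mathbf A$ to the rings cyclically, and let $\mathbf a_q^T$ be $\sqrt{n_r}$ times the row assigned to ring $q$. By adding entries of (3), the server obtains the *ring sums*

$$v_q(t)=-\frac{C\sqrt{2P}}{\eta K}\sum_{j=0}^{2P-1}\mathbf a_q^T\Delta\mathbf u_{q,j}. \tag{5}$$

We also allow these sums to be distorted. The server may receive any $\widehat{\mathbf v}(t)$ with $\|\widehat{\mathbf v}(t)-\mathbf v(t)\|\le\epsilon\|\mathbf v(t)\|$. On the noiseless channel of COFL, $\epsilon=0$.

**Algorithm 1: Ring decoding with target rate $\rho$.** The server initializes by (4). In round $t=0,1,\dots$:

1. The server broadcasts $\mathbf U(t)$. The clients run (2) and transmit as in (3).
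2. The server forms $\widehat{\mathbf v}(t)$ and clips each entry to $[-L_t,L_t]$, where $L_t=BY\rho^t\sqrt{D/Q}$. Call the result $\overline{\mathbf v}(t)$.
3. For every $(q,j)$, the server sets $\mathbf u_{q,j}(t+1)=\mathbf u_{q,j}(t)-\sqrt{2P}\,\overline v_q(t)\,\mathbf a_q$.

The server spends $O(MN)$ operations per round and solves no linear system.

## 3 Convergence Analysis of the Proposed Scheme

Fix $\mathbf A$, a failure probability $\delta\in(0,1)$ and a tolerance $\zeta\in(0,1/2]$. Define

$$\Lambda=\log\frac{2DB}{\omega\zeta\delta},\qquad \nu=\frac\zeta{16},\qquad R=\frac{BY}{\zeta}\sqrt{\frac{2PD}Q},$$

where $P$ is the smallest odd integer at least $c_1\Lambda/\omega$. Each of $D,B,1/\omega,1/\zeta,\Lambda$ is at most $e^\Lambda$. Hence a large enough absolute constant $c_1$ ensures

$$P\ge3/\omega,\qquad 2^{17}P^2D^3B^2e^{-P\omega/2}\le\zeta^2. \tag{6}$$

With $c_2$ sufficiently large, we consider two regimes:

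- **(S) Standard scale:** $\sigma=1$ and $Q\ge c_2B^8\Lambda^4\zeta^{-6}P^3DY^2$.
- **(L) Large scale:** $\sigma\ge4MDBR/\delta$ and $Q\ge c_2B^2\Lambda\zeta^{-2}D$.

### 3.1 The Feature Computed by a Ring

Identify $\mathbb R^2$ with $\mathbb C$. For $\xi=se^{\mathrm i\varphi}$ and $h\in\mathbb R$, define

$$\psi(\xi,h)=\sum_{j=0}^{2P-1}(-1)^j\,\mathbf 1\{s\cos(\varphi-\pi j/P)+h>0\}.$$

Call a real function $p$ on $\mathbb C$ *alternating* if $p(e^{\mathrm i\pi/P}\xi)=-p(\xi)$.

**Lemma 3.** *For every $h$, the function $\psi(\cdot,h)$ is alternating and takes values in $\{-1,0,1\}$. Also, $|\psi(\xi,0)|=1$ for almost every $\xi$. Under (4), $\mathbf y(0)=\mathbf 0$.*

Thus the alternating sum of a ring's activation indicators is a square wave in the angle $\varphi$. The next lemma shows that such waves are almost uncorrelated at distinct inputs.

**Lemma 4.** *Let $\xi,\xi'$ be jointly Gaussian, each standard in $\mathbb R^2$, with cross-covariance $\tau\mathbf I_2$ and $1-\tau^2\ge\omega^2$. For bounded measurable alternating functions $p,p'$,*

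$$|\mathbb E\,p(\xi)p'(\xi')|\le2e^{-P\omega/2}\|p\|_\infty\|p'\|_\infty.$$

### 3.2 The Ring Gram Matrix at Initialization

Put $z_{iq}=\mathbf a_q^T\mathbf x_i$, so that $|z_{iq}|\le B$ and $Q^{-1}\sum_qz_{iq}^2=\|\mathbf A\mathbf x_i\|^2$. We consider $D\times Q$ matrices of the form

$$F_{iq}=\frac{z_{iq}}{\sqrt Q}\sum_{j=0}^{2P-1}(-1)^j\,\mathbf 1\{\mathbf x_i^T\mathbf u_{q,j}(0)+\theta_qz_{iq}+d_{iqj}>0\}. \tag{7}$$

The scalar $\theta_q$ represents the server's displacement of ring $q$. The numbers $d_{iqj}$ represent local training. Let $\mathbf F_0$ be the matrix in which all these quantities are zero.

**Lemma 5.** *In either regime, $\|\mathbf F_0\mathbf F_0^T-\mathbf I\|\le\chi+\nu$ with probability at least $1-\delta/2$.*

This Gram matrix takes the place of the NTK in our analysis. It is well conditioned however small $\lambda$ is.

### 3.3 Movement of the Ring Features

Call a matrix (7) *admissible* if $|\theta_q|\le R$ and $|d_{iqj}|\le R/(PD)$ for all indices.

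**Lemma 6.** *In either regime, with probability at least $1-\delta/2$, every admissible $\mathbf F$ satisfies $\|\mathbf F-\mathbf F_0\|\le\nu$.*

In regime (S), a ring may change its activation pattern on many samples. These changes are themselves alternating functions, so Lemma 4 makes them nearly orthogonal. This cancellation gives the quadratic width.

### 3.4 Convergence Result

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the parameters satisfy (S) or (L). Put*

$$\rho=\chi+(1+\chi)\epsilon+\zeta,$$

*and suppose that $\rho+\zeta\le1$ and $0<\eta\le\zeta/(32KD)$. With probability at least $1-\delta$ over (4), Algorithm 1 satisfies*

$$\|\mathbf y(t)-\mathbf y\|^2\le\rho^{2t}\,\|\mathbf y(0)-\mathbf y\|^2\qquad\text{for all }t\ge0. \tag{8}$$

*The same event works for all labels with $\|\mathbf y\|\le Y$, all partitions of the data and all permitted distortions.*

*Proof.* Work on the events of Lemmas 5 and 6. In particular, $\|\mathbf F_0\|^2\le1+\chi+\nu\le2$.

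Algorithm 1 keeps $\mathbf u_{q,j}(t)=\mathbf u_{q,j}(0)+\theta_q(t)\mathbf a_q$, where $\boldsymbol\theta(0)=\mathbf 0$ and $\boldsymbol\theta(t+1)=\boldsymbol\theta(t)-\sqrt{2P}\,\overline{\mathbf v}(t)$. Because of the clipping,

$$|\theta_q(t)|\le\frac{\sqrt{2P}\,L_0}{1-\rho}\le R\qquad\text{for all }q,t.$$

We use induction on $t$. The case $t=0$ is trivial. Suppose (8) holds in round $t$, and write $\mathbf r=\mathbf r(t)$. Since $\mathbf y(0)=\mathbf 0$, we have $\|\mathbf r\|\le\rho^tY$.

*The transmitted vector.* Substituting (2) and (3) into (5) gives

$$\mathbf v=\frac1K\sum_{k=0}^{K-1}(\mathbf F^k)^T\mathbf r^k.$$

Here $\mathbf F^k$ is (7) with $\theta_q=\theta_q(t)$ and $d_{iqj}=\mathbf x_i^T(\mathbf w^k_{c,q,j}-\mathbf u_{q,j}(t))$ for $i\in\mathcal S_c$. Lemma 1 gives

$$\|\mathbf r^k-\mathbf r\|\le\nu\|\mathbf r\|,\qquad |d_{iqj}|\le\frac{2Y}{\sqrt{DM}}\le\frac R{PD}.$$

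So each $\mathbf F^k$ is admissible. With $\mathbf v_0=\mathbf F_0^T\mathbf r$, we obtain

$$\|\mathbf v-\mathbf v_0\|\le\big(\nu(1+\nu)+\nu\|\mathbf F_0\|\big)\|\mathbf r\|\le3\nu\|\mathbf r\|.$$

*Distortion and clipping.* Each entry of $\mathbf v_0$ has magnitude at most $B\sqrt{D/Q}\,\|\mathbf r\|\le L_t$. Clipping therefore cannot increase the distance to $\mathbf v_0$, and

$$\|\overline{\mathbf v}-\mathbf v_0\|\le\epsilon\|\mathbf v\|+\|\mathbf v-\mathbf v_0\|\le(\epsilon\|\mathbf F_0\|+6\nu)\|\mathbf r\|.$$

In particular, $\|\overline{\mathbf v}\|\le4\|\mathbf r\|$.

*The new residual.* Integrate the piecewise linear predictions along the segment from $\boldsymbol\theta(t)$ to $\boldsymbol\theta(t+1)$. This gives

$$\mathbf r(t+1)=\mathbf r+\frac{\overline{\mathbf F}\,(\boldsymbol\theta(t+1)-\boldsymbol\theta(t))}{\sqrt{2P}}=\mathbf r-\overline{\mathbf F}\,\overline{\mathbf v},$$

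where $\overline{\mathbf F}$ is the average of (7) over the segment, with all $d_{iqj}=0$. It is an average of admissible matrices, so $\|\overline{\mathbf F}-\mathbf F_0\|\le\nu$. Now write

$$\mathbf r(t+1)=(\mathbf I-\mathbf F_0\mathbf F_0^T)\mathbf r-\mathbf F_0(\overline{\mathbf v}-\mathbf v_0)-(\overline{\mathbf F}-\mathbf F_0)\overline{\mathbf v}.$$

It follows that

$$\|\mathbf r(t+1)\|\le\big[\chi+\nu+\epsilon(1+\chi+\nu)+9\nu+4\nu\big]\|\mathbf r\|\le\rho\|\mathbf r\|. \qquad\square$$

**Corollary 1.** *Let Assumption 1 hold with $|y_i|\le1$ and $Y=\sqrt D$. Let $\mathbf A$ have $n_r=\lceil c\log(2D/\delta)\rceil$ rows of independent $\mathcal N(0,1/n_r)$ entries, and let $0<\eta\le1/(128KD)$. On the noiseless MAC, with probability at least $1-2\delta$,*

$$\|\mathbf y(t)-\mathbf y\|^2\le4^{-t}\|\mathbf y(0)-\mathbf y\|^2\qquad\text{for all }t\ge0.$$

*This holds with $M=\widetilde O(D^2/\omega^4)$ in regime (S), and with $M=\widetilde O(D/\omega)$ and $Q=\widetilde O(D)$ in regime (L).*

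*Proof.* Chi-square and Gaussian tail bounds give Assumption 2 with $\chi=1/4$ and $B=\sqrt{2\log(4Dn_r/\delta)}$, with probability at least $1-\delta$. Apply Theorem 1 with $\epsilon=0$ and $\zeta=1/4$. $\square$

The permitted local step sizes include those of COFL. With a bias as in Lemma 2, one deterministic row is enough: $\mathbf A=\sqrt2\,\mathbf e_{N+1}^T$ has $\chi=0$ and $B=1$.

### 3.5 Independent Initialization

The rings are responsible for the fast rate. The recovery assumption can be removed without them, by replacing SSR with multiplication by $\mathbf A^T$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\chi\le1/2$, and put $\mu=c_0\omega/\sqrt{\log(2D)}$ for a small absolute constant $c_0$. Draw all $\mathbf u_m(0)\sim\mathcal N(0,\mathbf I_N)$ and uniform signs $b_m$ independently. Let the server use*

$$\mathbf u_m(t+1)=\mathbf u_m(t)+\eta_g\mathbf A^T\Delta\widetilde{\mathbf u}_m.$$

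*Suppose that $M\ge cD^3Y^2\mu^{-4}\log(2D/\delta)$, $\eta K\le\mu/(16D^2)$ and $h:=\eta_g\eta K/C\le1/D$. Then, with probability at least $1-\delta$,*

$$\|\mathbf y(t)-\mathbf y\|^2\le(1-h\mu/2)^{2t}\|\mathbf y(0)-\mathbf y\|^2\qquad\text{for all }t\ge0.$$

*Proof.* Let $\mathbf T$ and $\mathbf T_A$ be the Gram matrices of $(\mathbf x_i)$ and $(\mathbf A\mathbf x_i)$. Inputs $i$ and $i'$ both activate a Gaussian neuron with probability $\Pi_{ii'}=\frac14+\frac1{2\pi}\arcsin T_{ii'}$.

For odd $l$, the $l$-th Taylor coefficient of $\arcsin$ is positive and of order $l^{-3/2}$. Every $\mathbf T^{\circ l}$ is positive semidefinite. For $l\ge2\omega^{-2}\log(2D)$, its off-diagonal entries have magnitude at most $1/(2D)$, so $\mathbf T^{\circ l}\succeq\mathbf I/2$. Summing over these odd $l$ gives $\boldsymbol\Pi\succeq2\mu\mathbf I$. By the Schur product theorem and a trace bound,

$$\mu\mathbf I\preceq\mathbf G:=\mathbf T_A\circ\boldsymbol\Pi\preceq D\mathbf I.$$

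Put $R_0=\mu/(64D)$. By Hoeffding's inequality, the following two facts hold for all $i,i'$ with probability at least $1-\delta/2$:

- The empirical version of $\Pi_{ii'}$ is within $R_0$ of its mean.
- At most $2R_0M$ neurons have $|\mathbf x_i^T\mathbf u_m(0)|\le R_0$.

Each initial prediction is $1$-sub-Gaussian. Hence $\|\mathbf r(0)\|\le Y+\sqrt{2D\log(4D/\delta)}$ with probability at least $1-\delta/2$.

Assume the claimed bound up to round $t$. By (2) and Lemma 1, the server step in round $t'\le t$ changes each $\mathbf x_i^T\mathbf u_m$ by at most $3h\sqrt{D/M}\,\|\mathbf r(t')\|$. Sum these changes and add the local movement from Lemma 1. All global and local preactivations through the end of round $t$ then lie within

$$7\sqrt{D/M}\,\|\mathbf r(0)\|/\mu\le R_0$$

of their initial values.

Integrating along the server step gives $\mathbf r(t+1)=\mathbf r(t)-\frac hK\sum_k\mathbf G^k\mathbf r^k$, where

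$$G^k_{ii'}=(\mathbf T_A)_{ii'}\,\frac1M\sum_m\overline s_{im}s^k_{i'm}.$$

Here $s^k_{i'm}$ is the indicator in (2), and $\overline s_{im}$ is the activation indicator averaged along the server step. The two facts above give $|G^k_{ii'}-G_{ii'}|\le\frac32(R_0+4R_0)$, so $\|\mathbf G^k-\mathbf G\|\le\mu/8$. Lemma 1 now yields

$$\|\mathbf G^k\mathbf r^k-\mathbf G\mathbf r(t)\|\le\Big(\frac\mu8+2D\cdot\frac\mu{8D}\Big)\|\mathbf r(t)\|\le\frac\mu2\|\mathbf r(t)\|.$$

Since $\|\mathbf I-h\mathbf G\|\le1-h\mu$, the induction closes. $\square$

## 4 Discussions

### 4.1 Impact on the MAC Uplink

The ring sums are linear in the increments. Each client can therefore form its own contribution to (5) before transmitting, and the MAC adds the contributions. In regime (L) of Corollary 1, every $\widetilde O(D)$ real channel uses then reduce the loss by a factor of four. This count does not depend on $N$ or $C$, and it depends only logarithmically on $\omega$.

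The count is optimal up to logarithms among schemes that, like ours, work for all labels once the initialization is fixed.

**Proposition 1.** *Let $K=1$ and fix any inputs. Consider a deterministic server that adaptively chooses weights and linear measurements of the aggregated update. If it reads fewer than $D$ real numbers in total, then for some unit vector $\mathbf y$ its final residual has norm at least $1$.*

*Proof.* At fixed weights, each measurement is affine in $\mathbf y$. Run the server with $\mathbf y=\mathbf 0$. The linear parts of its measurements have a common unit null vector $\mathbf y_*$. By induction over the measurements, the labels $\pm\mathbf y_*$ produce this same transcript, and hence the same final predictions. No vector is at distance less than $1$ from both $\mathbf y_*$ and $-\mathbf y_*$. $\square$

The sums (5) involve cancellation. For this reason, $\epsilon$ in Theorem 1 refers to the ring sums and not to individual neurons. On an imperfect channel, the clients should form the sums before transmitting.

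### 4.2 Impact of the Common Sensing Matrix

Without a bias or a recovery assumption, $\lambda>0$ alone is not enough. Some restriction on antipodal inputs is necessary.

**Proposition 2.** *Let the inputs be $\pm\mathbf e_1,\dots,\pm\mathbf e_N$, so that $\lambda=1/2$. Let $K=1$ and $n_r<N$. Consider any deterministic server that observes (3) and never broadcasts a weight with a zero coordinate. There is $\mathbf y\ne\mathbf 0$ for which $\|\mathbf y(t)-\mathbf y\|\ge\|\mathbf y\|$ infinitely often.*

*Proof.* Choose a nonzero $\mathbf p\in\ker\mathbf A$ and set $y_i=\mathbf p^T\mathbf x_i$. If $\mathbf u$ has no zero coordinate, then

$$\sum_iy_i\mathbf x_i\mathbf 1\{\mathbf u^T\mathbf x_i>0\}=\mathbf p.$$

The labels therefore contribute nothing to (3), and $\pm\mathbf y$ give identical iterates. In each round, the stated inequality holds for at least one of the two signs. $\square$

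The condition on zero coordinates only excludes evaluation exactly at a ReLU kink.

### 4.3 Related Works

**Coupled neurons and oscillating features**: Daniely (2020) and Munteanu et al. (2022) pair neurons so that the initial output vanishes. Rings extend this device so that correlations between different samples also cancel. The closest idea we know is due to Bubeck et al. (2020), who memorize data using differences of ReLUs, complex Gaussian weights and high-degree harmonics. Their networks are constructed from the samples, whereas our server sees only compressed sums. Random periodic features appear in Rahimi & Recht (2007) and, as square waves, in Boufounos (2012). Fowl et al. (2022) subtract the gradients of related neurons to extract training inputs.

**Sketching and FL**: Linear sketches of updates are studied by Rothchild et al. (2020). Yue et al. (2023) and Shrivastava et al. (2024) obtain dimension-free communication bounds under smoothness and Hessian conditions, with rates that still depend on the conditioning. Back-projection through a frozen Gaussian matrix, as in Theorem 2, is known from low-rank adaptation (Hao et al., 2024). The proof of that theorem combines the argument of Du et al. (2019) with a Hadamard-power bound of the kind used by Oymak & Soltanolkotabi (2020).

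**Inexact gradients**: Kornilov et al. (2023) study acceleration under relative gradient errors, and Vasin & Gasnikov (2026) prove lower bounds on quadratics. Those results treat the objective as a black box. Algorithm 1 avoids the condition number by using the structure of the network.

## 5 Conclusions and Future Work

A fixed Gaussian sensing matrix with logarithmically many rows supports exponential convergence over a MAC without sparse recovery. With ring initialization, the contraction per round is an absolute constant, and the width is quadratic or nearly linear in the number of samples.

Like the theorem they improve, our results concern the training loss. We claim nothing about test accuracy, which a nearly diagonal kernel may harm, or about privacy, and we report no experiments. Our analysis leaves open whether a condition-free rate is possible near an independent initialization, and whether nearly linear width suffices at the standard scale.

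## APPENDIX

**Roadmap:** Appendix A states the matrix inequality that we use. Appendix B proves Lemmas 1–6.

## A Concentration Inequality Used

**Lemma 7** (Matrix Bernstein; Tropp, 2012). *Let $\mathbf S$ be a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $L$. For $x>0$,*

$$\Pr\big[\|\mathbf S-\mathbb E\mathbf S\|\ge x\big]\le2D\exp\Big(-\frac{x^2}{2L(\|\mathbb E\mathbf S\|+x/3)}\Big).$$

This is the usual inequality with the variance bounded by $L\|\mathbb E\mathbf S\|$.

## B Proofs of the Lemmas

**Proof of Lemma 1.** A client's prediction vector is $\sqrt D$-Lipschitz in the Frobenius norm of its weights. By (2), step $k$ moves each neuron by at most $\eta\sqrt{D/M}\,\|\mathbf r_c^k\|$, where $\mathbf r_c^k$ is the client's block of $\mathbf r^k$. Hence $\|\mathbf r_c^{k+1}-\mathbf r_c^k\|\le\eta D\|\mathbf r_c^k\|$, and

$$\|\mathbf r_c^k-\mathbf r_c^0\|\le\big((1+\eta D)^K-1\big)\|\mathbf r_c^0\|\le2\eta KD\|\mathbf r_c^0\|.$$

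Summing squares over the clients gives the first bound. We also have $\|\mathbf r_c^k\|\le2\|\mathbf r(t)\|$, and summing over the steps gives the second. $\square$

**Proof of Lemma 2.** The diagonal entries of the kernel equal $1/2$, so $\lambda\le1/2$. For two inputs at angle $\vartheta\le\pi/2$, the corresponding $2\times2$ submatrix gives

$$\lambda\le\frac{1-\cos\vartheta}2+\frac{\vartheta\cos\vartheta}{2\pi}\le\sin\vartheta.$$

For $\pi/2<\vartheta\le5\pi/6$, we have $\sin\vartheta\ge1/2\ge\lambda$. This proves the first claim.

These bounds also show that every angle is at least $\lambda$. Adding a bias changes the inner product to $(1+\cos\vartheta)/2$, and

$$1-\Big(\frac{1+\cos\vartheta}2\Big)^2\ge\sin^2\frac\vartheta2\ge\frac{\lambda^2}9. \qquad\square$$

**Proof of Lemma 3.** Rotation by $\pi/P$ shifts the index $j$ by one, which reverses the sign of $\psi$. The active indices form a cyclic interval, so their alternating sum lies in $\{-1,0,1\}$. For $h=0$ and almost every $\xi$, exactly $P$ indices are active. Since $P$ is odd, the sum is then $\pm1$.

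Neurons $j$ and $j+P$ have opposite weights and opposite output signs. The initial output of a ring is therefore proportional to $\sum_{j<2P}(-1)^j\mathbf u_{q,j}(0)^T\mathbf x$. This vanishes because $\sum_{j<2P}(-e^{\mathrm i\pi/P})^j=0$. $\square$

**Proof of Lemma 4.** The joint density is

$$\frac1{4\pi^2(1-\tau^2)}\exp\Big(-\frac{|\xi|^2+|\xi'|^2-2\tau\langle\xi,\xi'\rangle}{2(1-\tau^2)}\Big). \tag{9}$$

Given the two radii, the angles have density proportional to $e^{k\cos(\varphi-\varphi')}$, where $k=\tau|\xi||\xi'|/(1-\tau^2)$. Let

$$I_m(k)=\frac1{2\pi}\int_0^{2\pi}e^{k\cos\varphi+\mathrm im\varphi}\,d\varphi.$$

Shifting the contour by $\mathrm i\,\mathrm{sign}(m)\,\omega/2$ gives

$$|I_m(k)|\le e^{-|m|\omega/2}I_0\big(k\cosh(\omega/2)\big).$$

On each circle, the Fourier coefficients of an alternating function vanish except at odd multiples of $P$. By Cauchy–Schwarz and Parseval, the conditional expectation of $p(\xi)p'(\xi')$ has magnitude at most

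$$\|p\|_\infty\|p'\|_\infty\sup_{|m|\ge P}\frac{|I_m(k)|}{I_0(k)}\le\|p\|_\infty\|p'\|_\infty\,e^{-P\omega/2}\,\frac{I_0(k\cosh(\omega/2))}{I_0(k)}.$$

The expectation of the last ratio is the integral of (9) with only its cross term multiplied by $\cosh(\omega/2)$. Since $\sinh^2(\omega/2)\le\omega^2/2\le(1-\tau^2)/2$, this Gaussian integral converges and equals

$$\frac{1-\tau^2}{1-\tau^2\cosh^2(\omega/2)}\le2. \qquad\square$$

**Proof of Lemma 5.** Let $\xi_{iq}=(\mathbf g_q^T\mathbf x_i,\mathbf g_q'^T\mathbf x_i)$. Then $(\mathbf F_0)_{iq}=z_{iq}\psi(\xi_{iq},0)/\sqrt Q$. The columns of $\mathbf F_0$ are independent, with squared norms at most $DB^2/Q$.

By Lemma 3, the diagonal entries of $\mathbb E\mathbf F_0\mathbf F_0^T$ are $\|\mathbf A\mathbf x_i\|^2$. The cross-covariance of $\xi_{iq}$ and $\xi_{i'q}$ is $(\mathbf x_i^T\mathbf x_{i'})\mathbf I_2$. So by Lemma 4, the other entries have magnitude at most $2B^2e^{-P\omega/2}$. By (6),

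$$\|\mathbb E\mathbf F_0\mathbf F_0^T-\mathbf I\|\le\chi+\nu/2.$$

Both regimes have $Q\ge c_2B^2\Lambda\zeta^{-2}D$. Lemma 7 with $x=\nu/2$ and $L=DB^2/Q$ completes the proof. $\square$

**Proof of Lemma 6.** In regime (L), a union bound shows that all $|\mathbf x_i^T\mathbf u_{q,j}(0)|$ exceed $2BR$, except with probability $2MDBR/\sigma\le\delta/2$. On that event, every admissible matrix equals $\mathbf F_0$.

In regime (S), we use the dyadic decomposition from the Rademacher–Menshov inequality. Put

$$\ell=\lceil\log_2(PD)\rceil,\qquad\beta=PBR,\qquad x=\frac{\nu^2}{4(\ell+2)}.$$

We have $\ell+2\le PD$ and $\ell+2=O(\Lambda)$. Condition (S) gives

$$\beta\le\sqrt{2/c_2}\;\frac{\zeta^2}{B^2\Lambda^2}\le1. \tag{10}$$

*Step 1: decomposition.* For $l=0,\dots,\ell$, divide $[-R,R]$ into intervals of length $2^{-l}R$. There are fewer than $8PD$ intervals in all, and fewer than $4PD$ at the finest level. For an interval $I=[\theta',\theta'']$, define $\mathbf p_{q,I}\in\mathbb R^D$ by

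$$p_{q,I}(i)=z_{iq}\big[\psi(\xi_{iq},\theta''z_{iq})-\psi(\xi_{iq},\theta'z_{iq})\big].$$

For a finest interval $I$, let $\theta_I$ be its endpoint nearest to zero, and define $\mathbf n_{q,I}\in\mathbb R^D$ by

$$n_{q,I}(i)=\#\{j:|\mathbf x_i^T\mathbf u_{q,j}(0)+\theta_Iz_{iq}|\le w\},\qquad w=\frac{2BR}{PD}=\frac{2\beta}{P^2D}.$$

Take an admissible $\mathbf F$, and a finest interval $I$ containing $\theta_q$. The segment between $0$ and $\theta_I$ is a union of at most one interval from each level. Replacing $(\theta_q,d_{iqj})$ by $(\theta_I,0)$ changes the argument of each indicator in (7) by at most $w$.

Consequently, column $q$ of $\sqrt Q(\mathbf F-\mathbf F_0)$ is a signed sum of at most $\ell+1$ distinct vectors $\mathbf p_{q,I'}$, plus a vector bounded entrywise in magnitude by $B\mathbf n_{q,I}$. Define

$$\boldsymbol\Gamma=\frac1Q\sum_q\sum_I\mathbf p_{q,I}\mathbf p_{q,I}^T,\qquad\boldsymbol\Gamma'=\frac{B^2}Q\sum_q\sum_{I\text{ finest}}\mathbf n_{q,I}\mathbf n_{q,I}^T.$$

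For $\mathbf s\in\mathbb R^D$ with entrywise absolute value $|\mathbf s|$, Cauchy–Schwarz gives

$$\|(\mathbf F-\mathbf F_0)^T\mathbf s\|^2\le(\ell+2)\big(\mathbf s^T\boldsymbol\Gamma\mathbf s+|\mathbf s|^T\boldsymbol\Gamma'|\mathbf s|\big).$$

Neither $\boldsymbol\Gamma$ nor $\boldsymbol\Gamma'$ depends on $\mathbf F$. It suffices to show that both have norm at most $2x$.

*Step 2: the mean of $\boldsymbol\Gamma$.* Each indicator is monotone in $\theta$. It changes on $[-R,R]$ only if $|\mathbf x_i^T\mathbf u_{q,j}(0)|\le BR$, which has probability at most $BR$. Increments of $\psi$ have magnitude at most $2$, so

$$\sum_Ip_{q,I}(i)^2\le2B^2(\ell+1)\,\#\{j:|\mathbf x_i^T\mathbf u_{q,j}(0)|\le BR\}. \tag{11}$$

The diagonal entries of $\mathbb E\boldsymbol\Gamma$ are thus at most $4B^2(\ell+1)\beta$.

Each $p_{q,I}(i)$ is an alternating function of $\xi_{iq}$, bounded by $2B$. Lemma 4 therefore bounds each off-diagonal entry by $8PD\cdot8B^2e^{-P\omega/2}$ in magnitude. Taking row sums, and using (6) and (10) with $c_2$ large, we get

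$$\|\mathbb E\boldsymbol\Gamma\|\le4B^2(\ell+1)\beta+64PD^2B^2e^{-P\omega/2}\le x.$$

*Step 3: the mean of $\boldsymbol\Gamma'$.* The standard Gaussians $\mathbf x_i^T\mathbf u_{q,j}(0)$ and $\mathbf x_{i'}^T\mathbf u_{q,j'}(0)$ have correlation

$$\tau=(\mathbf x_i^T\mathbf x_{i'})\cos\frac{\pi(j-j')}P.$$

Unless $i=i'$ and $j\equiv j'\pmod P$, we have $\sqrt{1-\tau^2}\ge2/P$. Their joint density is then at most $P/(4\pi)$. So they lie in two prescribed windows of length $2w$ with probability at most $Pw^2/3$. For each $i$ there are $4P$ exceptional pairs $(j,j')$, and for each of them this probability is at most $w$.

Every row sum of $\mathbb E\,\mathbf n_{q,I}\mathbf n_{q,I}^T$ is therefore at most

$$4Pw+4P^2D\cdot\frac{Pw^2}3=4Pw\Big(1+\frac{2\beta}3\Big)\le8Pw.$$

By (10), $\|\mathbb E\boldsymbol\Gamma'\|\le B^2\cdot4PD\cdot8Pw=64B^2\beta\le x$.

*Step 4: concentration.* Both matrices are sums of independent positive semidefinite terms indexed by $q$. By (11) and $n_{q,I}(i)\le2P$, each term has trace at most

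$$L=\frac{16P^3D^2B^2}Q\le\frac{16\zeta^6}{c_2\Lambda^4},$$

where we used $Y^2\ge D$. Hence $x/L\ge c\,c_2\Lambda^3$. By Lemma 7, the probability that either norm exceeds $2x$ is at most $4De^{-3x/(8L)}$. This is at most $\delta/2$ for $c_2$ large. $\square$
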